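# A Cube-Root Law for Rank-Sized Divergence-Free Transport in Wide Bayesian Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin sampling of low-rank adapters needs no drift correction when its mobility is divergence-free. FB-LoRA obtains this property from two $r\times r$ preconditioners, each a function of the opposite factor, and shows that they favor dominant singular modes at balanced factors. We determine how strong such a preference can be at stationarity. We consider layers whose two widths grow proportionally at fixed rank $r$ and fixed temperature. We allow all pairs of $r\times r$ preconditioners that have ellipticity ratio $\kappa$ and whose total trace varies by at most a fixed factor. The largest share of diagonal-mode noise that a divergence-free pair can place on the top $k$ modes is of order $\min\{\kappa k/r,(k/r)^{1/3}\}$. Opposite-factor pairs reach only order $k/r$, the share of isotropic noise, whereas pairs with a drift correction reach order $\min\{\kappa k/r,1\}$. The cube-root ceiling follows from an eigenvalue-gap inequality for divergence-free matrix fields. A new leave-block-out mobility attains it up to constants for every $k$.

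## 1 Introduction

Low-rank adaptation writes a weight update as $X=BA$ with inner dimension $r$ (Hu et al., 2022). A Langevin sampler for the factors can shape its noise through a state-dependent mobility $M$, generally at the price of an extra drift $\operatorname{div}M$ (Ma et al., 2015). FB-LoRA (Anonymous, 2027) avoids that price by preconditioning each factor with a function of the other factor's Gram matrix. Its Theorem 1 shows that the divergence vanishes. Its Theorem 2 shows that, when $B^\top B=AA^\top$, stronger singular modes of $X$ receive relatively more noise than they do under identity mobility.

These two properties compete. The singular modes depend on both factors, while zero divergence restricts how a preconditioner may depend on the factor it moves. Moreover, balanced states have posterior probability zero. We therefore ask what share of the stationary noise *any* divergence-free pair of $r\times r$ preconditioners can direct to the top $k$ modes. We answer this up to constants for wide layers at fixed temperature, under bounded ellipticity and bounded variation of the total trace. There are three contributions.

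- **A ceiling for the whole class.** The share is $O((k/r)^{1/3})$ for every ellipticity ratio. The preconditioners may depend on both factors, on other layers, and on the data.
- **A matching construction.** Leaving out blocks of about $k^{1/3}r^{2/3}$ rows, instead of a whole factor, attains this order with exactly zero divergence.
- **Two separations.** Every opposite-factor mobility has share $O(k/r)$. For the top mode and large enough ellipticity ratio, the construction improves on that entire family by order $r^{2/3}$. A drift correction gains a further order $r^{1/3}$.

## 2 Related Work

**Factor geometry and optimal mobilities.** Opposite-factor Gram matrices also precondition deterministic LoRA training (Zhang & Pilanci, 2024), and Wang & Zhang (2026) design gauge-invariant tangent noise for private adaptation. Cui et al. (2024) and Lelièvre et al. (2024) optimize the spectral gap over mobilities, with the drift correction included. Our objective is the noise allocation introduced by FB-LoRA. We know of no earlier bound on it over a class of divergence-free mobilities.

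**Eigenvectors of deformed Gaussian matrices.** Our upper bound is in the spirit of Wegner estimates, particularly the fixed-vector bound of Aizenman et al. (2017). That bound exposes one independent Gaussian column. Our preconditioner may depend on every entry, so we work from an integration-by-parts identity alone. Squared overlaps of order $r^{-1/3}$ are known for critically spiked matrices (Bao & Wang, 2020; Bao et al., 2026). Here no spike is planted, and the exponent arises as an optimum over adaptive preconditioners. The opposite-factor bound adapts the usual self-consistent resolvent equation and agrees with the overlap calculations of Allez & Bouchaud (2014).

**Noise sensitivity.** The top eigenvector of an $r\times r$ Wigner matrix decorrelates once about $r^{5/3}$ entries are resampled (Bordenave et al., 2020; see also Chatterjee, 2014; Zhu & Kunisky, 2026). The corresponding scale for top eigenvalues of minors is $r^{2/3}$ rows (Bao et al., 2025). These results suggest our block size. The construction needs a different estimate: correlation of the top spectral projector on the very coordinates that were resampled, uniformly in $k$.

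## 3 Method: Optimal Spectral Allocation Without Drift Correction

We first define the allocation problem and state its solution. We then give the obstruction and the construction. All proofs are in Appendix A.

### 3.1 Rank-Sized Mobilities and the Cube-Root Law

Fix one layer with $A\in\mathbb R^{r\times n}$ and $B\in\mathbb R^{m\times r}$, and let $\theta$ collect the factors of all layers. The FB-LoRA target is $\pi\propto e^{-\beta\widehat R}P$. Here $P$ is a centered isotropic Gaussian prior, and $\widehat R\in[0,1]$ is a $C^2$ function of the effective updates. We rescale the factors so that $P$ is standard, which changes none of the shares below.

Mobilities are block diagonal across layers. A mobility is **rank-sized** if it acts on the chosen layer as
$$M[\dot A,\dot B]=(C\dot A,\ \dot BD),$$
where $C(\theta)$ and $D(\theta)$ are locally Lipschitz symmetric $r\times r$ matrices. For $\kappa\ge1$ and $b\ge2$, we require
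$$I\preceq C,D\preceq\kappa I,\qquad \sup_\theta T\le b\inf_\theta T,\quad\text{where }T=\operatorname{tr}(C+D).\tag{1}$$
The second condition is automatic when $b\ge\kappa$. The mobility is **divergence-free** if, almost everywhere,
$$\sum_i\partial_{A_{ia}}C_{ji}=0,\qquad\sum_i\partial_{B_{ai}}D_{ij}=0\qquad\text{for all }j,a.\tag{2}$$
It is **opposite-factor** if $C$ does not depend on $A$ and $D$ does not depend on $B$. This implies (2).

Let $u_i,v_i$ be the singular vectors of $BA$, ordered by decreasing singular value. The variance rate of $BA$ along $u_iv_i^\top$ and the stationary share of the top $k$ modes are
$$V_i=2u_i^\top BCB^\top u_i+2v_i^\top A^\top DAv_i,\qquad S_k(M)=\frac{\mathbb E_\pi\sum_{i\le k}V_i}{\mathbb E_\pi\sum_{i\le r}V_i}.$$
The $V_i$ are the diagonal rates studied in FB-LoRA's Theorem 2. Write $S_k^{\rm opp}$, $S_k^{\rm div}$ and $S_k^{\rm all}$ for the suprema of $S_k$ over opposite-factor, divergence-free, and all rank-sized mobilities satisfying (1).

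In the **wide limit**, $r,\beta,\kappa,b$ are fixed, $m,n\to\infty$, and $m/(m+n)\to\alpha^2$ with $0<\alpha<1$. The risk may vary with the width. Some constants improve under the optional condition
$$\mathbb E_\pi\|B^\top(\nabla_X\widehat R)A^\top\|_F=o(\sqrt n).\tag{W}$$
For example, take the Brier loss of softmax logits $O(W_0+X)x_j$, with $\|O\|_F$ and $\|x_j\|$ bounded. The left side of (W) is at most a constant times the average of $\mathbb E_\pi\|OB\|_F\|Ax_j\|$. This is bounded because $\pi\le e^\beta P$.

**Theorem 1** (Cube-root law)**.** *Let $1\le k\le r$. In the wide limit,*
$$S_k^{\rm opp}\asymp\frac kr,\qquad S_k^{\rm div}\asymp\min\Big\{\frac{\kappa k}r,\Big(\frac kr\Big)^{1/3}\Big\},\qquad S_k^{\rm all}\asymp\min\Big\{\frac{\kappa k}r,1\Big\}.$$
*Here $\asymp$ means that the lower and upper limits of the ratio lie between positive constants depending only on $\alpha,\beta,b$. More precisely, with $K=K(\alpha,\beta)$,*
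$$\limsup S_k^{\rm opp}\le K\,\frac{k+\log b}r,\qquad\limsup S_k^{\rm div}\le K\Big(\frac{k+\log b}r\Big)^{1/3}.\tag{3}$$
*Under (W), none of the constants depends on $\beta$.*

Thus zero divergence costs only a constant factor until $\kappa$ reaches $(r/k)^{2/3}$. Beyond that point, more anisotropy gains only a constant factor. Taking $b=\max\{2,\kappa\}$ in (3) removes the trace restriction. It shows that a fixed positive share on the top mode requires $\kappa$ to be exponential in $r$.

FB-LoRA's own preconditioners saturate. At fixed prior precision they tend to a common multiple of $I$, so their share tends to exactly $k/r$.

### 3.2 The Gaussian Limit and a Gap Inequality

Put $\bar\alpha=\sqrt{1-\alpha^2}$ and
$$G_A=\frac{AA^\top-nI}{\sqrt{nr}},\qquad G_B=\frac{B^\top B-mI}{\sqrt{mr}}.$$
A GOE matrix is symmetric, with independent centered Gaussian entries of variance $(1+\mathbf 1_{i=j})/r$ for $i\le j$. Let $\partial_{il}$ denote differentiation of a function of a symmetric matrix along $E_{il}=e_ie_l^\top+e_le_i^\top$. For a matrix field $F$, set
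$$(\delta F)_{ij}=\sum_l(\partial_{il}F)_{lj}.$$
We write $\delta_G$ when the variable is $G$.

**Lemma 1** (Gaussian limit)**.** *Assume (W). Every sequence of mobilities satisfying (1) has a subsequence along which $(G_A,G_B,C,D)$ converges in law to some $(G,G',C,D)$, where $G,G'$ are independent GOE matrices. Let $H=\alpha G+\bar\alpha G'$, and let $\Pi_k$ project onto its top $k$ eigenvectors. Along this subsequence,*
$$S_k\longrightarrow\frac{\alpha^2\,\mathbb E\operatorname{tr}(C\Pi_k)+\bar\alpha^2\,\mathbb E\operatorname{tr}(D\Pi_k)}{\alpha^2\,\mathbb E\operatorname{tr}C+\bar\alpha^2\,\mathbb E\operatorname{tr}D}.\tag{4}$$
*If the mobilities are divergence-free, then*
$$\mathbb E\operatorname{tr}(CGF)=r^{-1}\,\mathbb E\operatorname{tr}(C\,\delta_GF)\tag{5}$$
*for every locally Lipschitz $F(G,G')$ whose derivative grows at most polynomially. If they are opposite-factor, then $G$ is independent of $(G',C)$. The symmetric statements hold for $D$.*

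Write $\mu_1>\dots>\mu_r$ for the eigenvalues of $H$ and $\omega_i$ for its eigenvectors. Identity (5) alone limits how well $C$ can track these eigenvectors.

**Theorem 2** (Gap inequality)**.** *Let $C\succeq0$ be a bounded random matrix satisfying (5). For $400\le\ell\le r$,*
$$\mathbb E\operatorname{tr}(C\Pi_\ell)\le\frac{32\,r}{\alpha^2\ell}\,\mathbb E\big[(\mu_1-\mu_\ell)^2\operatorname{tr}C\big].$$

The gap $\mu_1-\mu_\ell$ has order $(\ell/r)^{2/3}$, which produces the exponent $1/3$.

### 3.3 Leave-Block-Out Transport

For $k<r$, define
$$q=\lceil k^{1/3}r^{2/3}\rceil,\qquad s=q/r,\qquad\kappa'=\min\{\kappa,(r/k)^{2/3}\}.$$
With $\psi(x)=\min\{x_+,1\}$ applied spectrally, let
$$\Phi(H)=\psi\big((H-\mu_{k+1}(H)I)/s^2\big).$$
This map is Lipschitz and satisfies $0\preceq\Phi(H)\preceq\Pi_k$.

Choose $\lfloor r/q\rfloor$ disjoint index blocks $J$ of size $q$, and a fixed symmetric matrix $Q$. Obtain $G_A^J$ from $G_A$ by replacing the rows and columns in $J$ with those of $Q$. Set
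$$H^J=\alpha G_A^J+\bar\alpha G_B,\qquad C_{JJ}=I+(\kappa'-1)\,\psi\Big(\frac{\Phi(H^J)_{JJ}}{K_0s}\Big).\tag{6}$$
All other entries of $C$ are those of $I$, and $D=I$.

**Theorem 3** (Attainment)**.** *For every $Q$ and $K_0>0$, the mobility (6) is divergence-free at every width and satisfies (1) with $b=2$. There are constants $K_0,c>0$ depending only on $\alpha$, and a matrix $Q$ depending only on $r,k,\alpha$, such that in the wide limit under (W),*
$$\lim S_k\ge c\min\{\kappa k/r,(k/r)^{1/3}\}.$$

Each block predicts its part of the dominant subspace without reading the rows that it moves. Forming $C$ takes $O((m+n)r^2+r^{10/3})$ operations and no derivatives.

The ceiling in Theorem 1 depends on the rank-sized form as well as on zero divergence.

**Proposition 1** (The rank-sized form is needed)**.** *Let $C,D$ be fixed smooth functions of $(G_A,G_B)$ that are constant outside a compact set. In the wide limit, there is a symmetric field $\Delta$ of rank at most two on the layer's factor space such that $\operatorname{div}(M+\Delta)=0$ and $\sup\|\Delta\|=O(n^{-1/2})$.*

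When $M\succeq I$, this perturbation changes every variance rate by a factor $1+o(1)$. Unstructured divergence-free mobilities therefore reach order $\min\{\kappa k/r,1\}$. However, $\Delta$ is computed from $\operatorname{div}M$, so it does not save the cost of the correction.

## 4 Conclusion

In wide layers, subject to (1) with fixed $b$ and large enough $\kappa$, the best stationary shares are of order $k/r$ for opposite-factor mobilities, $(k/r)^{1/3}$ for rank-sized divergence-free ones, and $1$ with a drift correction.

These results concern noise allocation, and imply nothing about mixing time or predictive accuracy. At fixed $\beta$ and large width, the singular values of $BA$ are relatively close together. The results do not cover temperatures that scale with width, or the transient near a balanced warm start, where FB-LoRA's Theorem 2 applies. The constants are not optimized, so the separations describe growth in $r$ and give no numerical prediction at small ranks.

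## A Appendix

Below, $K,c>0$ depend only on $\alpha$ unless stated otherwise, and may change between lines. For matrices, $\|\cdot\|$ is the operator norm. Derivatives of Lipschitz functions are taken almost everywhere.

### A.1 Proof of Lemma 1

Since $\pi\le e^\beta P$, the matrices $G_A,G_B$ have bounded moments of every order. This gives a convergent subsequence.

**The identity.** Let $F(G_A,G_B)$ be smooth with compact support. Integrate $C_{ji}A_{la}F_{lj}$ by parts in $A_{ia}$ against $\pi$, and sum over all indices. The derivatives of $C$ cancel by (2), leaving
$$\mathbb E_\pi\operatorname{tr}\big[C\big(AA^\top-nI+\beta B^\top(\nabla_X\widehat R)A^\top\big)F\big]=\mathbb E_\pi\sum_{i,j,l}C_{ji}\sum_aA_{la}\partial_{A_{ia}}F_{lj}.$$
Uniformly on the support of $F$,
$$\sum_aA_{la}\partial_{A_{ia}}G_A=\frac{e_ie_l^\top AA^\top+AA^\top e_le_i^\top}{\sqrt{nr}}=\sqrt{n/r}\,(E_{il}+o(1)).$$
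Dividing by $\sqrt{nr}$ and using (W) gives (5) for such $F$.

**Gaussianity.** The same calculation always applies with $I$ in place of $C$. Taking $F=fe_le_i^\top$ gives $\mathbb E[G_{il}f]=r^{-1}\mathbb E[\partial_{il}f]$. By Stein's characterization of the Gaussian law, $G$ is GOE conditionally on $G'$. By symmetry, $G'$ is GOE too. In the opposite-factor case, $f$ may also depend on $C$, which gives the stated independence.

The pair $(G,G')$ has a Gaussian density and $C$ is bounded. Mollification and cutoffs therefore extend (5) to the stated class of fields.

**The share.** Let $\Sigma=B^\top B$. The squared singular values of $BA$ are the eigenvalues of $\Sigma^{1/2}AA^\top\Sigma^{1/2}$, and
$$\frac{\Sigma^{1/2}AA^\top\Sigma^{1/2}}{mn}=I+\sqrt{\frac{r(m+n)}{mn}}\,\big(\alpha G_A+\bar\alpha G_B+o_P(1)\big).$$
If $\hat\omega_i$ are its eigenvectors, then
$$B^\top u_i=\Sigma^{1/2}\hat\omega_i=\sqrt m\,(\hat\omega_i+o_P(1)),\qquad Av_i=\sqrt n\,(\hat\omega_i+o_P(1)).$$
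The limit $H$ has simple spectrum almost surely, so the eigenprojections converge jointly in law. Finally, $V_i\le2\kappa(\|A\|^2+\|B\|^2)$, so $V_i/(m+n)$ is uniformly integrable. This proves (4). □

### A.2 Edge Estimates

Let $\nu(x)$ be $r$ times the mass of $(x,\infty)$ under the semicircle law on $[-2,2]$. Define $d_j\in(0,4]$ by $\nu(2-d_j)=j$, so that $d_j\asymp(j/r)^{2/3}$. For $0<\vartheta\le1/2$, put
$$\xi=\max_j\big(|\mu_j-2+d_j|-\vartheta d_j\big)_+.$$

**Lemma 2.** *For all $x>0$, $\mathbb P(\xi>x)\le Ke^{-crx^{3/2}}$, with constants depending only on $\vartheta$.*

*Proof.* We follow the counting method of Dallaporta (2012), using three published facts.

1. $\mathbb P(\|H\|>2+x)\le Ke^{-crx^{3/2}}$ for $x>0$ (Ledoux & Rider, 2010, Theorem 1 and (1.4)).
2. The number of GUE eigenvalues above $x$ is distributed as a sum of independent Bernoulli variables. Its mean is within an absolute constant of $\nu(x)$ (Götze & Tikhomirov, 2005; see Dallaporta, 2012, Section 1.1).
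3. Superpose independent GOE spectra of sizes $r$ and $r+1$ with the same off-diagonal variance. The even-indexed points form a GUE spectrum of size $r$ with that variance (Forrester & Rains, 2001).

Let $\mathcal N(x)$ count the eigenvalues of $H$ above $x$. By fact 3 and interlacing, the sum of two independent copies of $\mathcal N(x)$ can be coupled to lie within $2$ of twice the GUE count. Fact 2 and Bernstein's inequality then give
$$\mathbb P(|\mathcal N(x)-\nu(x)|\ge h)\le K\exp\big(-ch^2/(\nu(x)+h)\big).$$

Set $y=\vartheta d_j+x$ and suppose $|\mu_j-2+d_j|>y$. Let $x'$ be the point at distance $y/2$ from $2-d_j$ on the side of $\mu_j$. If $|x'|>2$, then $\|H\|>2+y/2$. Otherwise,
$$|\mathcal N(x')-\nu(x')|\ge|j-\nu(x')|\ge cry^{3/2},\qquad\nu(x')\le Kry^{3/2}.$$
In both cases the probability is at most $Ke^{-cry^{3/2}}\le Ke^{-cj-crx^{3/2}}$. Sum over $j$. □

By (1), the limiting $T$ takes values in an interval $[T_0,bT_0]$. Splitting the expectation at $\xi=K((1+\log b)/r)^{2/3}$ gives
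$$\mathbb E[\xi^pT]\le K\Big(\frac{1+\log b}r\Big)^{2p/3}\mathbb ET,\qquad p\in\{3/2,2\}.\tag{7}$$

### A.3 Proof of Theorem 2

**Resolvent calculus.** From now on $\delta$ differentiates in $H$, so $\delta_G=\alpha\delta$ on functions of $H$. For scalar $\chi$ and symmetric $F(H)$, the definition gives
$$\delta(\chi F)=\chi\,\delta F+2(\nabla\chi)F,\qquad\delta_G(FG)=\alpha(\delta F)G+F+(\operatorname{tr}F)I.\tag{8}$$
Let $z>\mu_1$ be a Lipschitz function of the eigenvalues. Write $R=(zI-H)^{-1}$, $p_j=\operatorname{tr}R^j$ and $N=\nabla z$. The matrix $N$ commutes with $H$, and $\partial_{il}R=RE_{il}R-2N_{il}R^2$. Hence
$$\begin{aligned}\delta R&=p_1R+R^2(I-2N),\\ \delta R^2&=p_1R^2+p_2R+2R^3(I-2N),\\ \nabla p_j&=j(R^{j+1}-p_{j+1}N).\end{aligned}\tag{9}$$

**The test field.** Fix $\eta>0$ and choose
$$w=\mu_1-\mu_\ell+\eta,\qquad z=\mu_1+w,\qquad t=\frac\ell{4w},\qquad F=\frac{w^2R^2}{p_2}.$$
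Then $N=2\omega_1\omega_1^\top-\omega_\ell\omega_\ell^\top$, so $\|N\|=2$ and $\|I-2N\|=3$. We also have
$$\|\nabla w\|=1,\qquad\tfrac12\Pi_\ell\preceq wR\preceq I,\qquad p_2\ge\frac\ell{4w^2},\qquad\operatorname{tr}F=w^2.$$
By (8) and (9),
$$\delta F=p_1F+w^2R+2YF,\qquad Y=R(I-2N)+\nabla\log(w^2/p_2).$$
Since $\|\nabla p_2\|\le6p_3\le6p_2/w$, we get $\|Y\|\le11/w$. Define
$$Z=(p_1+t)I+Y,\qquad\Theta=\delta F-2FZ=w^2R-(p_1+2t)F.$$
All these matrices are diagonal in the eigenbasis of $H$. The field $Y$ is discontinuous, but it cancels from $\Theta$. Thus $FG$ and $\Theta$ are both admissible in (5).

**Completing a square.** Write $\varphi(\cdot)=\mathbb E\operatorname{tr}(C\,\cdot)$, which is unchanged by transposing its argument. Apply (5) first to $FG$ and then to $\Theta$:
$$\begin{aligned}0&\le\varphi\big((rG-\alpha Z)F(rG-\alpha Z)\big)\\&=r\varphi(F+w^2I)+r\alpha\,\varphi(G\Theta)+\alpha^2\varphi(FZ^2)\\&=r\varphi(F+w^2I)+\alpha^2\varphi(\delta\Theta+FZ^2).\end{aligned}\tag{10}$$
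On expanding, all terms proportional to $p_1$ or $p_1^2$ cancel:
$$\begin{aligned}\delta\Theta+FZ^2={}&-2tw^2R+F(tI-Y)^2\\&+\big[w^2R^2(I-2N)+4w(\nabla w)R\big]-2\nabla(p_1+2t)\,F.\end{aligned}$$
We bound the four terms in order.

- The first equals $-(\ell/2)\,wR$.
- Since $F\preceq(4w^3/\ell)R$, the second is at most $(4/\ell)(\ell/4+11)^2\,wR$.
- The third is at most $7wR$.
- Since $\|\nabla p_1\|\le3p_2$ and $\|\nabla t\|\le p_2$, the fourth is at most $10p_2F\preceq10wR$.

For $\ell\ge400$, it follows that
$$\delta\Theta+FZ^2\preceq\Big(-\frac\ell4+39+\frac{484}\ell\Big)wR\preceq-\frac\ell8\,wR\preceq-\frac\ell{16}\,\Pi_\ell.$$
Insert this in (10), use $F\preceq w^2I$, and let $\eta\downarrow0$. □

### A.4 Opposite-Factor Mobilities

**Lemma 3.** *In the setting of Lemma 1, if $G$ is independent of $(G',C)$, then*
$$\mathbb E\operatorname{tr}(C\Pi_k)\le K\,\frac{k+\log b}r\,\mathbb ET.$$

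*Proof.* The claim is trivial for bounded $r$, so assume that $r$ is large.

**Reduction to one direction.** The matrix $\mathbb E[\Pi_k\mid G']$ is diagonal in the eigenbasis of $G'$, because the law of $G$ is invariant under sign changes in that basis. Choose a unit eigenvector $\tau$ of $G'$ at which its diagonal is largest. Independence gives
$$\mathbb E\operatorname{tr}(C\Pi_k)\le\mathbb E[\operatorname{tr}C\cdot\tau^\top\Pi_k\tau].$$
Let $\gamma=(1-\bar\alpha)^2/3$ and $\Omega=\{\|G'\|\le2+\gamma\}$. The complement of $\Omega$ contributes at most
$$\min\{1,Kbe^{-cr}\}\,\mathbb ET\le K\,\frac{1+\log b}r\,\mathbb ET.$$
It remains to bound $\varphi_0(\Pi_k)$, where $\varphi_0(F)=\mathbb E[\mathbf 1_\Omega\operatorname{tr}C\cdot\tau^\top F\tau]$.

**A resolvent inequality.** Choose $\vartheta$ so that $\alpha^2/(1-\vartheta)\le\alpha^2+\gamma$. Use the notation of (9) with $w=2\xi+d_k$ and $z=2+w$. Then $\|N\|\le2$, $z-\mu_j\ge w/2+(1-\vartheta)d_j$, and $z-\mu_k\le3w$. The semicircle integral of $(2-x)^{-1}$ equals $1$, so $\sum_jd_j^{-1}\le r$. Therefore
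$$p_1\le\frac r{1-\vartheta},\qquad p_2\le Krw^{-1/2},\qquad wR\preceq2I,\qquad\Pi_k\preceq9w^2R^2.$$

Write $\bar\alpha G'\tau=\zeta\tau$. Gaussian integration by parts in $G$ gives
$$\varphi_0\big((H-\zeta I)F\big)=\frac{\alpha^2}r\,\varphi_0(\delta F).$$
On $\Omega$ we have $z-\zeta-\alpha^2p_1/r\ge2-2\bar\alpha-\alpha^2-2\gamma=\gamma$. Substituting $H=zI-R^{-1}$ gives, for $F\succeq0$,
$$\gamma\,\varphi_0(F)\le\varphi_0(R^{-1}F)+\frac{\alpha^2}r\,\varphi_0(\delta F-p_1F).\tag{11}$$

**Two applications.** For $F_1=w^{3/2}R$ and $F_2=w^2R^2$, equations (8) and (9) give
$$\delta F_1-p_1F_1\preceq KF_1/w,\qquad\delta F_2-p_1F_2\preceq KrF_1+KF_2/w.$$
Since $rw\ge cr^{1/3}$, the terms containing $1/w$ can be absorbed in the left side of (11). Moreover, $R^{-1}F_1=w^{3/2}I$. Treating $w\le1$ and $w>1$ separately shows that $R^{-1}F_2\preceq F_1+2w^{3/2}I$. Applying (11) to $F_1$ and then to $F_2$ yields
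$$\varphi_0(\Pi_k)\le9\varphi_0(F_2)\le K\,\mathbb E[w^{3/2}T].$$
Now use (7). □

### A.5 Proof of Theorem 3

**Admissibility.** The matrix $C$ is block diagonal, and $C_{JJ}$ does not depend on the rows of $A$ in $J$. Hence every term in (2) vanishes. Each block of $C-I$ has rank at most $k$ and norm at most $\kappa'-1$. Thus $\operatorname{tr}C\le r+\kappa'k/s\le2r$, and $2r\le T\le3r$.

We now work in the Gaussian limit and fix a block $J$. Write $\Phi_J=\Phi(H)_{JJ}$ and take $\vartheta=1/2$. Note that $s\asymp(k/r)^{1/3}$ and $k+1\le q\le r$.

The eigenvector matrix of $H$ may be taken Haar distributed and independent of the eigenvalues. For Haar $O$ and unit vectors $x,y$, we have $\mathbb P(|x^\top Oy|>h)\le2e^{-rh^2/2}$. Apply this to a $q\times(k+1)$ corner, using $1/4$-nets with at most $9^{2q}$ pairs. This gives
$$\mathbb E\|(\Pi_{k+1})_{JJ}\|^4\le Ks^4.\tag{12}$$

**Step 1: size of the block.** We claim that
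$$cks^2\le\mathbb E\|\Phi_J\|_F^2\le Kks^2.\tag{13}$$
The upper bound follows from (12). Permutation symmetry gives $\mathbb E\|\Phi_J\|_F^2\ge\frac12s^2\,\mathbb E\|\Phi\|_F^2$, so it suffices to show $\mathbb E\|\Phi\|_F^2\ge ck$.

Let $j=\lceil c_0k\rceil$ with $c_0$ a small constant. For $k$ above a constant $k_0$, Lemma 2 shows that with probability at least $1/2$,
$$\mu_j-\mu_{k+1}\ge d_k/2-3d_j/2-2\xi\ge cs^2.$$
On this event, $\Phi$ has $j$ eigenvalues bounded below by a constant.

For $k\le k_0$, we use the convergence in law of $r^{2/3}(2-\mu_1,2-\mu_2)$ to the two lowest stochastic Airy eigenvalues, which are almost surely distinct (Ramírez et al., 2011). The spectrum is also almost surely simple at each finite $r$. Hence $\mathbb P(\mu_1-\mu_2\ge cr^{-2/3})\ge1/2$ for all $r\ge2$. On this event $\|\Phi\|\ge c$, which completes (13).

**Step 2: influence of the block.** We claim that
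$$\mathcal I:=\frac1r\sum_{i\in J}\sum_{l=1}^r\mathbb E\|\partial_{il}\Phi_J\|_F^2\le Kks^2.\tag{14}$$
Let $f_u$ be the eigenvalue of $\Phi$ on $\omega_u$. Set $L_{uv}=(f_u-f_v)/(\mu_u-\mu_v)$ for $u\ne v$, and $L_{uu}=s^{-2}\mathbf 1\{0<f_u<1\}$. First-order perturbation theory gives
$$\partial_{il}\Phi=\sum_{u,v}L_{uv}(\omega_u^\top E_{il}\omega_v)\,\omega_u\omega_v^\top-(\omega_{k+1}^\top E_{il}\omega_{k+1})\sum_uL_{uu}\,\omega_u\omega_u^\top.\tag{15}$$
At the cost of a factor $2$, we bound the two terms separately. The second contributes at most
$$\frac{4k}{rs^4}\,\mathbb E\|(\Pi_{k+1})_{JJ}\|^3\le\frac{Kk}{rs}\le Ks^2.$$

For the first term, put $t_v=s^{-2}$ for $v\le k$, and $t_v=\min\{s^{-2},(\mu_k-\mu_v)^{-1}\}$ for $v>k$. Then
$$0\le L_{uv}\le t_{\max(u,v)}\,\mathbf 1\{\min(u,v)\le k\}.$$
When $v$ exceeds a large constant times $k$, Lemma 2 gives $\mu_k-\mu_v\ge d_v/4$ except with probability $Ke^{-cv}$. Together with $t_v\le s^{-2}$, this shows that $\|t_v\|_{L^2}\le K(r/\max\{v,k\})^{2/3}$ for all $v$. Summing,
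$$\mathbb E\sum_{u,v}L_{uv}^2\le\frac{Kkr}s,\qquad\mathbb E\sum_v\Big(\sum_uL_{uv}\Big)^2\le Kkr^2.\tag{16}$$

Let $x,y,y'$ be rows $i,j,j'$ of the eigenvector matrix. Square the $(j,j')$ entry of the first term in (15) and sum over $l$. The result is
$$\sum_v\Big(y'_v\sum_uL_{uv}x_uy_u+y_v\sum_uL_{uv}x_uy'_u\Big)^2.$$
Condition on the eigenvalues. Each coordinate of a row has $L^8$ norm at most $Kr^{-1/2}$, and
$$\Big\|\sum_uL_{uv}x_uy_u\Big\|_{L^4}\le\frac Kr\begin{cases}\sum_uL_{uv},&i=j,\\ \big(\sum_uL_{uv}^2\big)^{1/2},&i\ne j.\end{cases}$$
The first case is Minkowski's inequality. In the second, $y$ is uniform on the unit sphere of $x^\perp$ given $x$. The conditional $L^4$ norm is then at most $Kr^{-1/2}(\sum_uL_{uv}^2x_u^2)^{1/2}$, and Minkowski's inequality in $x$ gives the bound. The same estimates hold for $y'$.

There are $q^3$ triples $(i,j,j')\in J^3$, of which at most $2q^2$ have $i\in\{j,j'\}$. By Cauchy–Schwarz and (16), the first term of (15) contributes at most
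$$\frac K{r^4}\Big(q^3\,\frac{kr}s+q^2kr^2\Big)\le Kks^2.$$
This proves (14).

**Step 3: resampling.** Take $Q$ to be an independent GOE matrix, and let $\widetilde\Phi_J=\Phi(H^J)_{JJ}$. The matrices $H$ and $H^J$ are both GOE. They agree outside the rows and columns in $J$, and corresponding entries in those rows and columns have correlation $\bar\alpha^2$.

Decompose $\Phi_J=\sum_{h\ge0}\Phi_J^{(h)}$ by Hermite degree in the latter entries, and put $a_h=\mathbb E\|\Phi_J^{(h)}\|_F^2$. The sum $\sum_hha_h$ is the Gaussian Dirichlet form in those entries, so it is at most $\mathcal I$. Mehler's formula, Jensen's inequality, (13) and (14) give
$$\mathbb E\langle\Phi_J,\widetilde\Phi_J\rangle_F=\sum_h\bar\alpha^{2h}a_h\ge\Big(\sum_ha_h\Big)\bar\alpha^{\,2\mathcal I/\sum_ha_h}\ge cks^2.\tag{17}$$

**Step 4: clipping.** For $x\ge0$,
$$0\le x-K_0s\,\psi\Big(\frac x{K_0s}\Big)\le\frac{x^2}{K_0s}.$$
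By (12), clipping $\widetilde\Phi_J$ in this way causes a mean squared Frobenius error of at most $Kks^2/K_0^2$. For $K_0$ a large constant, (13), (17) and Cauchy–Schwarz give
$$\mathbb E\Big\langle\Phi_J,\ \psi\Big(\frac{\widetilde\Phi_J}{K_0s}\Big)\Big\rangle_F\ge cks.$$
There are at least $1/(2s)$ blocks, so these expectations sum to at least $ck$. This is an average over $Q$, so some fixed $Q$ achieves it. Since $\Pi_k\succeq\Phi(H)$,
$$\mathbb E\operatorname{tr}(C\Pi_k)\ge k+c(\kappa'-1)k\ge c\kappa'k.$$
The denominator in (4) is at most $2r$, which proves the theorem. □

### A.6 Proof of Theorem 1

First assume (W). For the upper bounds, apply Lemma 1 to a sequence of nearly optimal mobilities. The denominator in (4) is at least $c\,\mathbb ET$, and (1) bounds the ratio by $\min\{\kappa k/r,1\}$.

**Opposite-factor mobilities.** Lemma 3 and its counterpart for $D$ give the first bound in (3). Identity mobility has limiting share $k/r$.

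**Divergence-free mobilities.** Let $\ell=\max\{400,\lceil k+\log b\rceil\}$. The second bound in (3) is trivial if $\ell>r$. Otherwise, $\mu_1-\mu_\ell\le2d_\ell+2\xi$, so Theorem 2 and (7) give
$$\mathbb E\operatorname{tr}(C\Pi_k)\le\frac{Kr}\ell\Big(\frac\ell r\Big)^{4/3}\mathbb ET=K\Big(\frac\ell r\Big)^{1/3}\mathbb ET.$$
The same bound holds for $D$. Theorem 3 supplies the lower bound for $k<r$, and the case $k=r$ is trivial.

**All rank-sized mobilities.** Mollify $\Pi_k$ and interpolate to $(k/r)I$ outside a large ball. This gives a smooth field $\widehat\Pi$ with $0\preceq\widehat\Pi\preceq I$ and trace $k$. Take
$$C=D=I+(\kappa-1)\widehat\Pi(\alpha G_A+\bar\alpha G_B).$$
As the approximation improves, (4) tends to $\kappa k/(r+(\kappa-1)k)$, which is at least $\frac12\min\{\kappa k/r,1\}$.

**Removing (W).** The prior satisfies (W), with $\widehat R=0$. For any risk, $e^{-\beta}\le e^{-\beta\widehat R}\le1$. Hence the share of any mobility under $\pi$ is within a factor $e^\beta$ of its share under $P$. The three classes do not depend on the target, so the general case follows. □

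### A.7 Proof of Proposition 1

Here $\theta=(A,B)\in\mathbb R^d$, with $d=r(m+n)$. The chain rule gives
$$g:=\operatorname{div}M=(n^{-1/2}\Lambda A,\ m^{-1/2}B\Lambda'),$$
where $\Lambda,\Lambda'$ are fixed smooth compactly supported matrix functions of $(G_A,G_B)$. On their support, $\|\theta\|^2=O(n)$. Therefore
$$\sup\|\theta\|\|g\|=O(n^{1/2}),\qquad\sup\|\theta\|^2|\operatorname{div}g|=O(n^{3/2}).$$

As in the proof of the Poincaré lemma, the operator $(\mathcal Jh)(\theta)=\int_0^1t^dh(t\theta)\,dt$ inverts $d+1+\theta\cdot\nabla$. Set
$$W=-\mathcal Jg,\qquad\phi=-\mathcal J\operatorname{div}W,\qquad\Delta=\theta W^\top+W\theta^\top+\phi\,\theta\theta^\top.$$
Then $\Delta$ is symmetric, has rank at most two, and satisfies
$$\operatorname{div}\Delta=(d+1+\theta\cdot\nabla)W+\theta\big[\operatorname{div}W+(d+1+\theta\cdot\nabla)\phi\big]=-g.$$
The integral formulas give
$$\|\theta\|\|W\|\le\frac{\sup\|\theta\|\|g\|}d,\qquad\|\theta\|^2|\phi|\le\frac{\sup\|\theta\|^2|\operatorname{div}g|}{d(d-1)}.$$
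Both bounds are $O(n^{-1/2})$. □
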